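# On the Expressivity of Markov Reward Across All Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Abel et al. showed that, in a given environment, a linear program decides whether a Markov reward can rank a set of acceptable policies above all others. They also found an XOR-like task that no environment can express, and suggested that inexpressible tasks might have an axiomatic characterization. We study how far these results extend when the designer chooses the environment too. With two states, XOR is the only obstruction. With three states, no finite list of obstructions suffices, and deciding expressibility is complete for the existential theory of the reals. We then show that a task can force a long horizon, whatever transitions and rewards are used to express it. Among expressible tasks with three states and $k$ actions, the largest required horizon $1/(1-\gamma)$ is $2^{2^{\Theta(k)}}$. The discount factor at which such a task becomes expressible can be any algebraic number in $[0,1)$.

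## 1 Introduction

When reward fails to express a task, is the task at fault, or the environment? In the setting of Abel et al. [1], a designer, Alice, uses reward to convey a task to a learner, Bob. Their Theorem 4.3 says that once the environment is fixed, Alice can find a suitable reward in polynomial time or learn that none exists. Their Proposition 4.2 says that an XOR-like task stays inexpressible even if she may choose the transitions or the discount. They then suggest that axioms might delimit all inexpressible tasks. We examine the territory between these results in three steps.

**1. Tasks Without an Environment.** A set of acceptable policies mentions only states and actions. We can therefore ask whether *any* transitions, reward and discount make every acceptable policy more valuable than every other policy. This is the question facing a designer who builds the simulator along with the reward. It also faces an observer who sees judgments about policies and wants to know whether some Markov model explains them.

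**2. The Horizon of a Task.** Once the transitions are free, raising the discount can only help. Each task thus has a critical discount $\gamma^*$, above which it is expressible and at or below which it is not. We call $1/(1-\gamma^*)$ the *horizon* of the task. It depends on nothing but the list of acceptable policies.

**3. Main Results.** We find a sharp change between two and three states (Table 1). With three states, the polynomial-time algorithm of [1] cannot be extended to choose the environment unless $\mathrm P=\exists\mathbb R$. No axioms with efficiently checkable violations characterize expressibility unless $\mathrm{NP}=\mathrm{coNP}$ (Theorem 4.3). Unconditionally, the horizon of an expressible task can be doubly exponential in the number of actions, and this is tight (Theorem 4.4).

| | Two states | Any fixed number $n\ge3$ of states |
|---|---|---|
| Minimal inexpressible tasks | XOR only | infinitely many |
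| Deciding expressibility | polynomial time | $\exists\mathbb R$-complete |
| Largest finite horizon, $k$ actions | $1$ | $2^{2^{\Theta(k)}}$ |
| Possible values of $\gamma^*$ | $0$ and $1$ | all algebraic numbers in $[0,1]$ |

*Table 1: Sets of acceptable policies, when the environment may be chosen.*

## 2 Background

A finite Markov decision process (MDP) has states $\mathcal S$, actions $\mathcal A$, transitions $T$, a reward $R(s,a)$, a discount $\gamma\in(0,1)$ and a start state $s_0$. Policies are maps $\pi:\mathcal S\to\mathcal A$, and $V^\pi$ denotes expected discounted return. Rewards that are random or depend on the next state reduce to $R(s,a)$ by taking expectations.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of integer polynomial equations and inequalities has a real solution. It contains NP.

### 2.1 Other Perspectives on Expressivity

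**Fixed Environments.** Miura [15] shows that a scalar reward separates good from bad policies exactly when the convex hulls of their occupancy measures are disjoint, and extends the analysis to vector rewards. Skalse and Abate [21] and Subramani et al. [22] compare Markov reward with richer objectives. For sets of policies with the transitions left free, the only earlier result we know is the XOR example of [1].

**Axioms.** Pitis [17], Shakerinava and Ravanbakhsh [19], and Bowling et al. [6] derive reward representations from axioms on preferences over lotteries. Our input is a finite table with no probabilities in it, so our results do not conflict with theirs. The difficulty of axiomatizing finite data is a theme going back to Scott and Suppes [18].

**Discount Thresholds.** In a given rational MDP, the horizon beyond which optimal policies stop changing is at most singly exponential in the encoding length; see [11] and the sharper bounds of [2]. Our threshold minimizes over all MDPs. Doubly exponential quantities are known to arise in two-player concurrent games as the number of states grows [12].

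**Real Geometry.** Winkler et al. [24] prove $\exists\mathbb R$-completeness for parametric MDPs, where the input ties transition probabilities together over a growing state space. Here there are three states and no restrictions on $T$. Line arrangements appear in the geometry of value functions [7] and of related linear programs [9].

Our hardness proof starts from the theorem of Mnëv and Shor [16, 20]. It certifies orientations by separating lines, as is done for sign-rank three [3, 5]. Our horizon bound borrows von Staudt's constructions, repeated squaring [10], and the replacement of a constructed point by a small enclosure [14, 20]. Those tools force extreme coordinates in a drawing, which by itself says nothing about $\gamma$. The additional idea is a pattern of acceptable policies that turns a cross-ratio into a lower bound on $\gamma^2$.

## 3 An Account of Expressivity Across Environments

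### 3.1 SOAPs and Their Horizons

Following [1], a *set of acceptable policies* (SOAP) is a set $\Pi_G$ of policies, called good. All other policies are bad. We use the *range* criterion of that paper throughout.

**Definition 3.1.** An MDP *realizes* $\Pi_G$ if $V^\pi(s_0)>V^{\pi'}(s_0)$ whenever $\pi$ is good and $\pi'$ is bad. A SOAP is *$\gamma$-expressible* if some $T$ and $R$ realize it at discount $\gamma$. It is *expressible* if it is $\gamma$-expressible for some $\gamma$.

We allow $\Pi_G$ to be empty, and we allow states to have different numbers of actions. Duplicating actions restores a common action set without affecting expressibility.

**Proposition 3.1.** *For every SOAP there is an algebraic number $\gamma^*\in[0,1]$ such that the SOAP is $\gamma$-expressible exactly when $\gamma>\gamma^*$.*

**Definition 3.2.** This $\gamma^*$ is the *critical discount* of the SOAP, and $1/(1-\gamma^*)$ is its *horizon*.

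Proofs of all results appear in Appendix B.

### 3.2 Three States as a Picture

With three states, write a policy as $(a,b,c)$, listing its actions at $s_0,s_1,s_2$. The Bellman equations at $s_1$ and $s_2$ become two lines in a plane, and the equation at $s_0$ tests their crossing point.

**Definition 3.3.** A *$\gamma$-diagram* consists of:

- for each action $a$ at $s_0$, a *test* $f_a(x,y)=r_a+\alpha_ax+\beta_ay$ with $\alpha_a,\beta_a\ge0$;
- for each action $b$ at $s_1$, a *steep line* $x=\rho_b+t_by$ with $0\le t_b\le\gamma$;
- for each action $c$ at $s_2$, a *shallow line* $y=\sigma_c+u_cx$ with $0\le u_c\le\gamma$.

Let $P(b,c)$ be the crossing of lines $b$ and $c$. The diagram *displays* $\Pi_G$ if $f_a(P(b,c))$ is positive for good $(a,b,c)$ and negative for bad $(a,b,c)$.

**Lemma 3.2.** *A three-state SOAP is $\gamma$-expressible if and only if some $\gamma$-diagram displays it.*

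**Recap.** Alice may choose $T$, $R$ and $\gamma$. With three states, this amounts to drawing three families of lines. The discount has a single role: it limits how nearly parallel a steep line and a shallow line can be.

## 4 Analysis: The Limits of Environment Design

### 4.1 Which Tasks Are Expressible?

A two-state SOAP *contains XOR* if, for some actions, $(a,b)$ and $(a',b')$ are good while $(a,b')$ and $(a',b)$ are bad. With two states, this example from [1] explains every failure.

**Proposition 4.1.** *A two-state SOAP is expressible if and only if it does not contain XOR. In that case it can be realized at every $\gamma$ in the environment where each action switches the state.*

The combinatorial part is the classical representation of Ferrers relations, or Guttman scales [8]. One might hope that a few more patterns would handle three states. A *restriction* of a SOAP keeps some actions at each state and retains the labels of the surviving policies.

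**Theorem 4.2.** *For every $m$, there is an inexpressible three-state SOAP whose restrictions to at most $m$ actions per state are all $\gamma$-expressible for every $\gamma$.*

This leaves room for an infinite but tractable family of axioms, such as linear programming duality provides in a fixed environment. We address that possibility through the following problem.

**Definition 4.1.** The EnvironmentDesign problem on $n$ states is: **Given** a table marking each policy good or bad, **decide** whether this SOAP is expressible.

**Theorem 4.3.** *For each fixed $n\ge3$, EnvironmentDesign is $\exists\mathbb R$-complete. So is deciding $\gamma$-expressibility for any fixed rational $\gamma\in(0,1)$. It is $\exists\mathbb R$-hard even to distinguish $\gamma^*=0$ from $\gamma^*=1$.*

Suppose a system of axioms characterized expressibility, and every inexpressible task had a violation that could be written down and checked in polynomial time. Then $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{coNP}$, and the three classes would coincide.

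### 4.2 How Long a Horizon Can a Task Demand?

The expressible tasks built for Theorem 4.3 work at every discount. Our central result shows that other tasks behave very differently.

**Theorem 4.4.** *For each fixed $n\ge3$, the largest horizon of an expressible SOAP with $n$ states and $k$ actions is $2^{2^{\Theta(k)}}$.*

In particular, some expressible three-state task is realized by no transitions and no reward unless $1-\gamma\le2^{-2^{\Omega(k)}}$.

To see the mechanism, stand at the crossing of a steep line and a shallow line, and measure directions by the ratio $x/y$. Steep directions lie in $[0,\gamma]$ and shallow directions lie in $[1/\gamma,\infty]$. Two directions from each interval have cross-ratio at most $\gamma^2$. One part of our task forces four collinear points to be seen in such directions. Another part carries out arithmetic that determines their cross-ratio. The same mechanism identifies every possible threshold.

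**Theorem 4.5.** *The critical discounts of three-state SOAPs are exactly the algebraic numbers in $[0,1]$.*

For example, some finite list of acceptable policies can be expressed precisely when $\gamma>0.99$, and another precisely when $\gamma^5+\gamma>1$. Every increase in $\gamma$ makes new tasks expressible.

### 4.3 Other Aspects of Environment Design

Fixing an ordinary discount such as $0.9$ does not remove the doubly exponential behavior. Call the difference in start-state value between the worst good policy and the best bad policy the *gap*.

**Corollary 4.6.** *Fix a rational $\gamma\in(0,1)$. There are $\gamma$-expressible three-state SOAPs with $k$ actions for which every realization at $\gamma$ has gap at most $2^{-2^{\Omega(k)}}\max|R|$. Every rational realization at $\gamma$ takes $2^{\Omega(k)}$ bits to write down.*

Alice might try to escape these bounds by adding states in which Bob has no choice, or by letting the discount vary, as in [6, 17].

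**Proposition 4.7.** *Suppose a SOAP is realized using finitely many additional single-action states and transition-dependent discounts in $[0,\gamma]$. Then it is $\gamma$-expressible.*

Finally, Abel et al. also study partial orders on policies (POs), realized when start-state values respect each listed comparison. Placing all good policies above all bad ones is a PO, so our lower bounds apply to POs. For this richer task type, hardness begins one state earlier.

**Proposition 4.8.** *Deciding whether some MDP realizes a given two-state PO is $\exists\mathbb R$-complete.*

## 5 Conclusion

The tractability of reward design depends on the environment being given. When it is free, three states are enough to rule out a finite list of obstructions, to make the decision problem $\exists\mathbb R$-complete, and to force a doubly exponential horizon.

Our constructions use few states and many actions. We do not know whether the same phenomena occur with two actions and many states, or how the largest horizon depends on $n$ and $k$ jointly.

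## A Anticipated Questions

*(Q1) What about the "equal" criterion of [1], under which all good policies must be optimal?*

A: The horizon phenomenon does not occur there. A policy is optimal from $s_0$ exactly when it takes an optimal action at every state it can reach. Giving reward $0$ to optimal actions and $-1$ to the others therefore realizes the same SOAP at every discount. Long horizons arise when Alice also specifies which suboptimal behaviors are good enough.

*(Q2) Do the hard instances need complicated dynamics?*

A: No. In the realizations built for Theorem 4.3, every action at $s_1$ and $s_2$ returns directly to $s_0$. In those built for Theorem 4.4, all but one action at each of these states does so. The lower bounds hold against every transition function.

## B Proofs

We use the Tarski–Seidenberg theorem and three further published results. The *orientation* of three points is the sign of $\Delta(p,q,r)=\det(q-p,r-p)$, which is affine in each argument.

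**Fact 1** ([16, 20]; see [13]). Given an alternating map $\chi$ from triples of distinct elements of a finite set to $\{+,-\}$, it is $\exists\mathbb R$-complete to decide whether some planar point set has these orientations.

**Fact 2** ([23]). Any $s\ge v$ real polynomials of degree at most $d$ in $v$ variables have at most $(4eds/v)^v$ sign patterns without zeros.

**Fact 3** ([4, Theorem 4]). Consider $s$ weak polynomial inequalities in $v$ variables, of degree at most $d$ (with $d\ge2$) and with $\tau$-bit integer coefficients. If they have a real solution, they have one of norm at most $2^{(\tau+\log s)d^{O(v)}}$.

### B.1 Normal Forms

A *weighted model with bound $\gamma$* has rewards $R(s,a)$ and weights $w(s,a,s')\ge0$ with $\sum_{s'}w(s,a,s')\le\gamma$. Its values solve $V^\pi=R_\pi+W_\pi V^\pi$. An MDP is the case $w=\gamma T$. Let $D_\pi$ be the determinant of $I-W_\pi$ with column $s_0$ replaced by $R_\pi$.

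**Lemma B.1.** *The following are equivalent:*

1. *$\Pi_G$ is $\gamma$-expressible.*
2. *Some weighted model with bound $\gamma$ realizes $\Pi_G$.*
3. *Some weighted model with bound $\gamma$ and with $w(\cdot,\cdot,s_0)=0$ has $V^\pi(s_0)>0$ for good $\pi$ and $V^\pi(s_0)<0$ for bad $\pi$.*

*In every weighted model, $V^\pi(s_0)$ has the sign of $D_\pi$.*

*Proof.* The matrix $I-\lambda W_\pi$ is invertible for all $\lambda\in[0,1]$, so $\det(I-W_\pi)>0$. Cramer's rule gives the last claim. Note that $D_\pi$ does not involve the weights into $s_0$.

Clearly (1) implies (2). Given (2), choose $\theta$ strictly between the good and bad values. Subtracting $\theta(1-\sum_{s'}w(s,a,s'))$ from $R(s,a)$ lowers all values by $\theta$. Setting the weights into $s_0$ to zero then preserves the signs, which gives (3). Given (3), raise the weights into $s_0$ until each row sums to $\gamma$. The signs are again preserved, and the result is an MDP. ∎

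**Proof of Proposition 3.1.** By condition (2), the set of $\gamma\in(0,1)$ that work is closed upward. It has no least element, because multiplying all weights by a factor slightly below $1$ preserves strict inequalities. So it equals $(\gamma^*,1)$ for some $\gamma^*\in[0,1]$. By Tarski–Seidenberg it is semialgebraic over $\mathbb Q$, so $\gamma^*$ is algebraic. ∎

**Proof of Lemma 3.2.** Take a model as in (3), and write $x=V^\pi(s_1)$, $y=V^\pi(s_2)$. Then $V^\pi(s_0)$ is a test evaluated at $(x,y)$. The equation at $s_1$ has the form $x=R(s_1,b)+w_1x+w_2y$. This is a steep line, since
$$0\le \frac{w_2}{1-w_1}\le\frac{\gamma-w_1}{1-w_1}\le\gamma .$$
The equation at $s_2$ is likewise a shallow line.

Conversely, scale the tests of a diagram so that $\alpha_a+\beta_a\le\gamma$. The tests and lines are then the Bellman equations of a model as in (3). ∎

**Proof of Proposition 4.7.** The given model is a weighted model with bound $\gamma$. For an additional state $e$, omit its action from the notation and substitute
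$$V(e)=\frac{R(e)+\sum_{s\ne e}w(e,s)V(s)}{1-w(e,e)}$$
into the other equations. The coefficients of the $V(s)$ are nonnegative and sum to at most $1$, so the bound $\gamma$ is preserved. Eliminate all additional states in this way and apply Lemma B.1. ∎

**Padding.** Add states to a SOAP, and let acceptability ignore the actions taken there. This does not change $\gamma^*$. In one direction, make the new states unreachable. In the other, fix one action at each new state and apply Proposition 4.7. It therefore suffices to prove our lower bounds for three states.

### B.2 Obstructions

**Proof of Proposition 4.1.** In a two-state model as in Lemma B.1(3), policy $(a,b)$ has value $r_a+\alpha_ax_b$ with $\alpha_a\ge0$. An XOR would require both $x_b>x_{b'}$ and $x_{b'}>x_b$.

If there is no XOR, the sets $G_a=\{b:(a,b)\text{ is good}\}$ form a chain under inclusion. Let $x_b$ count the $a$ with $b\in G_a$. If $b\in G_a$ and $b'\notin G_a$, every set of the chain containing $b'$ contains $b$, so $x_b>x_{b'}$. Hence there are $\theta_a$ such that $x_b-\theta_a$ is positive on $G_a$ and negative elsewhere.

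In the switching environment, put $R(s_0,a)=-\gamma\theta_a$ and $R(s_1,b)=x_b$. The start-state value is $\gamma(x_b-\theta_a)/(1-\gamma^2)$. ∎

**Proof of Theorem 4.2.** We construct more SOAPs with expressible restrictions than there are expressible SOAPs. Fix $m$ and let $N\to\infty$.

Form three independent random sets $A,B,C$, each containing every integer in $[-N,N]$ independently with probability $N^{-0.45}$. Call $(a,b,c)\in A\times B\times C$ *balanced* if $a+b+c=0$. An integer in any of the three roles has between $N+1$ and $2N+1$ disjoint possible completions to such a triple. By Chernoff and union bounds, with probability tending to one:

- each set has between $N^{0.55}$ and $3N^{0.55}$ elements;
- each element lies in between $N^{0.1}/2$ and $4N^{0.1}$ balanced triples.

A *circuit* is a minimal family of balanced triples whose incidence vectors in $\mathbb R^{A\sqcup B\sqcup C}$ are linearly dependent. Suppose a circuit has $h$ triples and uses $v$ elements. Each element it uses occurs at least twice, so $v\le3h/2$. Two balanced triples share at most one element, so $h\ge4$. The $v$ integers satisfy $h-1$ independent linear equations. Hence the expected number of circuits with a given incidence pattern is
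$$O(N^{v-h+1}N^{-0.45v})=O(N^{1-0.175h})=O(N^{0.3}).$$

There are boundedly many patterns with $h\le m^2$. So with probability tending to one there are at most $N^{0.4}$ such circuits. Delete one element from each. This destroys at most $4N^{0.5}$ balanced triples. There remain $\Omega(N^{0.65})$ of them, and any $m^2$ or fewer are linearly independent.

Use the remaining sets as the three action sets. Call $(a,b,c)$ good if its sum is positive and bad if its sum is negative. Label the balanced triples arbitrarily. This gives $2^{\Omega(N^{0.65})}$ SOAPs.

A restriction to at most $m$ actions per state contains at most $m^2$ balanced triples. By independence, there are arbitrarily small perturbations $\tilde a,\tilde b,\tilde c$ of its integers that give these sums any prescribed signs. The tests $\tilde a+x+y$ and the lines $x=\tilde b$ and $y=\tilde c$ display the restriction for every $\gamma$.

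On the other hand, with at most $k$ actions per state, the SOAP displayed by a diagram is determined by the signs of
$$(1-t_bu_c)f_a(P(b,c))=r_a(1-t_bu_c)+\alpha_a(\rho_b+t_b\sigma_c)+\beta_a(\sigma_c+u_c\rho_b).$$
These are at most $k^3$ cubics in at most $7k$ variables. By Fact 2, at most $2^{O(k\log k)}=2^{O(N^{0.55}\log N)}$ SOAPs on our action sets are expressible. So one of the SOAPs constructed is not. ∎

### B.3 Hardness

For points of the plane, write $p\le q$ for the coordinatewise order. Write $p\prec q$ if $p$ is strictly to the left of $q$ and strictly above it. The next lemma reads geometry off the table of good policies.

**Lemma B.2.** *The following hold in every diagram.*

*(a) If $p$ and $q$ lie on a common steep or shallow line, and some test is negative at $p$ and positive at $q$, then $p\le q$.*

*(b) Let $p=P(b,c)$, $q=P(b',c')$ and $e=P(b',c)$. If two tests have signs $(-,+,+)$ and $(+,-,+)$ at $(p,q,e)$, then $p\prec q$. Conversely, if $p\prec q$, then $e\ge p$ and $e\ge q$.*

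*(c) If $p\prec q\prec r$ and some test has signs $(\varepsilon,-\varepsilon,\varepsilon)$ at these points, then their orientation is $\varepsilon$.*

*Proof.* (a) The line has a nonnegative direction vector, and tests are nondecreasing in both coordinates.

(b) Put $t=t_{b'}$ and $u=u_c$. Write $e=p+\lambda(1,u)=q+\mu(t,1)$ and $d=q-p$. Given the two tests, part (a) shows $\lambda,\mu>0$. Thus
$$d_x-d_y=\lambda(1-u)+\mu(1-t)>0.$$
The tests also rule out both $p\le q$ and $q\le p$, so $d_xd_y<0$. Hence $d_x>0>d_y$.

Conversely, if $d_x>0>d_y$, then $\lambda=(d_x-td_y)/(1-tu)>0$ and $\mu=\lambda u-d_y>0$.

(c) Let $f$ be the test, and let $\bar q$ be the point of segment $pr$ with the same abscissa as $q$. Then $f(\bar q)-f(q)=\beta(\bar q_y-q_y)$ has sign $\varepsilon$, and $\beta\ge0$. So $q$ lies below the segment when $\varepsilon=+$, and above it when $\varepsilon=-$. ∎

We need a standard variant of Fact 1.

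**Lemma B.3.** *It is $\exists\mathbb R$-hard to decide whether an alternating map $\chi$ on $\{1,\dots,M\}$ is realized by points with strictly increasing abscissas.*

*Proof.* Start from an instance of Fact 1. Search for a labeling $0,\dots,M$ with $\chi(0,i,j)=+$ for all $0<i<j$. This takes polynomial time, by testing for each choice of element $0$ whether a tournament is transitive. A realizable instance has such a labeling, with $0$ a vertex of the convex hull. If there is none, output a fixed negative instance. Otherwise output the restriction to $\{1,\dots,M\}$.

A realization of the restriction with increasing abscissas extends to the whole instance by placing point $0$ far above it. Conversely, realize the whole instance with point $0$ at the origin. The other points lie in an open half-plane, which we rotate to be $y<0$. The map $(x,y)\mapsto(-x/y,-1/y)$ preserves their orientations and makes their abscissas increase. ∎

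**Proof of Theorem 4.3.** By Lemma B.1, expressibility is described by linear conditions on $w$ and $\gamma$, together with one sign condition on each $D_\pi$. For fixed $n$ this system has polynomial size, which gives membership in $\exists\mathbb R$.

For hardness, take $\chi$ as in Lemma B.3. States $s_1$ and $s_2$ have actions $1,\dots,M$. State $s_0$ has actions $g_j,h_j$ for $j<M$, and $a_{il\varepsilon}$ for $i<l$ and $\varepsilon=\pm$. Define the SOAP by the following table.

| Policy | Good exactly when |
|---|---|
| $(g_j,b,c)$ | $b>j$ |
| $(h_j,b,c)$ | $c\le j$ |
| $(a_{il\varepsilon},b,c)$ with $b\ne c$ | $b>c$ |
| $(a_{il\varepsilon},j,j)$ with $j\notin\{i,l\}$ | $\chi(i,l,j)=+$ |
| $(a_{il\varepsilon},j,j)$ with $j\in\{i,l\}$ | $\varepsilon=+$ |

Suppose some diagram displays this SOAP, and put $p_j=P(j,j)$. Lemma B.2(b), applied to $g_j$ and $h_j$, gives $p_j\prec p_{j+1}$. For $i<j<l$, let $\varepsilon=\chi(i,j,l)$. The test of $a_{il\varepsilon}$ has signs $(\varepsilon,-\varepsilon,\varepsilon)$ at $(p_i,p_j,p_l)$. By Lemma B.2(c), the points $p_j$ realize $\chi$.

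Conversely, suppose points $(x_j,y_j)$ with increasing $x_j$ realize $\chi$. Let $\ell_{il}$ be the affine function whose graph passes through points $i$ and $l$. For small $\delta>0$, use the steep lines $x=x_j$ and the shallow lines $y=-x_j+\delta y_j$. For $g_j$, $h_j$ and $a_{il\varepsilon}$, use the respective tests
$$x-\tfrac{x_j+x_{j+1}}2,\qquad y+\tfrac{x_j+x_{j+1}}2,\qquad x+y-\delta\ell_{il}(x)+\varepsilon\delta^2 .$$
Their gradients are nonnegative for small $\delta$. At $P(b,c)$ the last test equals
$$(x_b-x_c)+\delta\,(y_c-\ell_{il}(x_b))+\varepsilon\delta^2 .$$
For small $\delta$, all signs therefore agree with the table. This is a $\gamma$-diagram for every $\gamma$.

So positive instances have $\gamma^*=0$, and negative instances have $\gamma^*=1$. ∎

**Proof of Proposition 4.8.** Membership follows by writing out the Bellman equations.

Let $b$ and $c$ be the actions at $s_0$ and $s_1$. The two values satisfy $x=\rho_b+t_by$ and $y=\sigma_c+u_cx$. The intercepts are arbitrary. Each slope equals $\gamma p/(1-\gamma+\gamma p)$ for a switching probability $p$, so it ranges over $[0,\gamma]$. The start-state value is $V(b,c)=(\rho_b+t_b\sigma_c)/(1-t_bu_c)$, and $V(b,c)-\theta$ has the sign of $\rho_b-\theta+t_b(\sigma_c+\theta u_c)$. Therefore
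$$V(b,c)<\theta<V(b,c')\quad\Longrightarrow\quad\sigma_c+\theta u_c<\sigma_{c'}+\theta u_{c'}.\tag{B.1}$$

Given $\chi$ as in Lemma B.3, give $s_1$ the actions $1,\dots,M$, and require
$$V(b_-,M)<\dots<V(b_-,1)<V(b_+,1)<\dots<V(b_+,M).$$
For each $i<j<l$, add an action $b$ at $s_0$. Require $V(b,j)$ to be below both $V(b,i)$ and $V(b,l)$ if $\chi(i,j,l)=+$, and above both otherwise.

In any realization, (B.1) gives for each $j<M$ numbers $\theta_-<\theta_+$ such that $(\sigma_{j+1}-\sigma_j)+\theta(u_{j+1}-u_j)$ is negative at $\theta_-$ and positive at $\theta_+$. So $u_j<u_{j+1}$. For each triple, (B.1) then places $(u_j,\sigma_j)$ on the correct side of the chord joining the other two points. These points realize $\chi$.

Conversely, translate and scale a realization of $\chi$ so that its abscissas $u_j$ lie in $[0,\gamma]$. Give all $t_b$ a common small value $t>0$, so that $V(b,c)=\rho_b+t(\sigma_c+\rho_bu_c)+O(t^2)$. Take $\rho_{b_+}=-\rho_{b_-}$ large. For the action of a triple, take $\rho_b$ to be minus the slope of its chord. All comparisons hold once $t$ is small enough. ∎

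### B.4 Horizons

A *program of length $m$* is a list $z_0=1,\ z_1=\xi,\ z_2,\dots,z_m$ in which each later entry is the sum or product of two earlier entries, possibly equal. Each $z_i(\xi)$ is positive when $\xi>0$.

**Lemma B.4.** *Take a program of length $m$, indices $I,J$, and numbers $\xi>0$ and $\gamma\in(0,1)$ with $z_I(\xi)/z_J(\xi)<\gamma^2$. There is a $\gamma$-expressible three-state SOAP with at most $Cm$ actions, for an absolute constant $C$, with the following property. Whenever it is $\gamma'$-expressible, there is $\xi'>0$ such that*

1. *$z_i(\xi)<z_j(\xi)$ implies $z_i(\xi')<z_j(\xi')$, for all $i,j$;*
2. *$z_I(\xi')/z_J(\xi')<\gamma'^2$.*

*Proof.* The first four steps construct a $\gamma$-diagram, and the SOAP is the one it displays. The last two steps analyze an arbitrary diagram displaying the same SOAP.

**First, we draw the program.** In the real projective plane, put $[z]=(z:0:1)$. The *frame* consists of $[0]$, $[\infty]=(1:0:0)$, $Y=(0:1:0)$ and $U=(1:1:1)$. Write $pq$ for the line joining two points, $\wedge$ for the intersection of two lines, and $L=[0][\infty]$.

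Start a list of points with the frame, followed by
$$[1]=UY\wedge L,\qquad E=[0]Y\wedge U[\infty],$$
and the point $[\xi]$ on $L$. After each $[z]$ with $z>0$, append $\langle z\rangle=E[z]\wedge Y[\infty]=(z:-1:0)$. Follow the program using von Staudt's constructions, appending two points for each operation:
$$\begin{aligned}
Q&=[z]Y\wedge U[\infty]=(z:1:1), & [z+\tilde z]&=Q\langle\tilde z\rangle\wedge L;\\
Q&=[z]\langle1\rangle\wedge[0]Y=(0:z:1), & [z\tilde z]&=Q\langle\tilde z\rangle\wedge L.
\end{aligned}$$

This yields a list $v_1,v_2,\dots$ of $O(m)$ points, with repetitions allowed. The entry $[\xi]$ has one *defining line*, namely $L$. Every other entry outside the frame has two. For every positive value of $\xi$, those two lines are distinct, and each joins two distinct earlier points.

**Second, we position the drawing.** Put $\lambda=\sqrt{z_Iz_J}$ and $\kappa=\sqrt{z_I/z_J}<\gamma$. Apply the projective map
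$$(h_1:h_2:h_3)\mapsto\frac{(h_1+\mu h_2,\ h_2)}{h_1+\nu h_2+\lambda h_3}.$$
The denominator is positive at the listed points of $L$. Choose $\nu$ so that it is nonzero at all other listed points. Then choose $\mu$ so that distinct points receive distinct abscissas.

Now $L$ is the horizontal axis, and $[z]$ has abscissa $z/(z+\lambda)$. In particular, $[0],[z_I],[z_J],[\infty]$ have abscissas
$$0,\qquad\frac{\kappa}{1+\kappa},\qquad\frac1{1+\kappa},\qquad1.$$
Append four points $q_1,\dots,q_4$ of this axis to the list, with no defining lines, at abscissas
$$-\frac\eta2,\qquad\omega,\qquad1-\omega,\qquad1+\frac\eta2,\qquad\text{where }\ \omega=\frac{\gamma-(1-\gamma)\eta}{1+\gamma}.$$
Choose $\eta>0$ small, so that $\kappa/(1+\kappa)<\omega<1/2$, and so that these four abscissas are new. From left to right we then have
$$q_1,\ [0],\ [z_I],\ q_2,\ q_3,\ [z_J],\ [\infty],\ q_4.\tag{B.2}$$

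**Third, we replace points by clusters.** Strict inequalities cannot put a point on a line, but they can surround such a point. To each entry $v_j$ assign a set $K_j$ of nearby points:

- with no defining line, $K_j=\{v_j\}$;
- with one defining line, one point strictly on each side;
- with two defining lines, one point in each of the four open sectors.

We require three properties.

- (i) All cluster points have distinct abscissas.
- (ii) If $v_i$ is strictly left of $v_j$, then all of $K_i$ is left of all of $K_j$.
- (iii) If $v_av_b$ is a defining line of $v_j$, then each $(p_a,p_b,p)\in K_a\times K_b\times K_j$ has the orientation of $(v_a,v_b,p)$.

Choose the clusters in reverse order of the list. Once $K_j$ is chosen, (iii) for $v_j$ only requires the earlier clusters to be close enough to their centers. Property (ii) also holds for small enough clusters. The points of non-singleton clusters are chosen from open sets, so we can arrange (i).

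*Record* the triples in (iii), together with the four triples of frame points. There are $O(m)$ recorded triples, and none is collinear.

Finally apply $(x,y)\mapsto(x,1-x+\delta y)$ with $\delta>0$ small. This preserves abscissas and orientations, and sends $L$ to the line $x+y=1$. The cluster points now form a chain $p_1\prec\dots\prec p_M$ with $M=O(m)$.

**Fourth, we define the diagram.** Let $o=(-\eta,-\eta)$, and let $j_i$ be the index with $p_{j_i}=q_i$.

- Steep line $j$ is the vertical line through $p_j$, except that line $j_2$ is $x+\eta=\gamma(y+\eta)$.
- Shallow line $j$ is the horizontal line through $p_j$, except that line $j_3$ is $y+\eta=\gamma(x+\eta)$.

By the choice of $\omega$, the exceptional lines pass through $q_2$ and $q_3$ respectively. Thus $P(j,j)=p_j$ for every $j$, and $P(j_2,j_3)=o$. We include three kinds of test.

*Order tests.* For each $j<M$, include tests $x-\bar x$ and $y-\bar y$, where $(\bar x,\bar y)$ is the midpoint of $p_jp_{j+1}$. By the converse in Lemma B.2(b), both are positive at $P(j+1,j)$. So they have the signs required in that part of the lemma.

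*Orientation tests.* Sort a recorded triple as $p\prec q\prec r$. The line $pr$ has negative slope. Shift it halfway toward $q$, and include a nonzero test vanishing on the shifted line. Its signs alternate on $p,q,r$.

*Two corner tests.* Include $x+y+7\eta/4$ and $x+y$. To see their effect, put $e_1=P(j_1,j_3)$ and $e_4=P(j_2,j_4)$. In each of the sequences $o,e_1,q_1$ and $o,e_4,q_4$, consecutive points share a steep or shallow line. Along either sequence, $x+y$ takes the values
$$-2\eta,\qquad-\frac{(3-\gamma)\eta}2,\qquad1.$$
So at each step, one of the two tests changes from negative to positive.

Perturb the constant terms so that no test vanishes at any crossing, keeping all the signs just specified. Let $\Pi_G$ be the SOAP displayed. It has $O(m)$ actions and is $\gamma$-expressible by Lemma 3.2.

**Fifth, we recover the program from any realization.** Suppose a $\gamma'$-diagram displays $\Pi_G$. Mark its corresponding crossings and clusters with primes. Its tests have the same signs at corresponding crossings, so Lemma B.2 applies:

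- by (b), $p_1'\prec\dots\prec p_M'$;
- by (c), every recorded triple keeps its orientation;
- by (a), $o'\le q_1'$ and $o'\le q_4'$.

We now choose $v_j'\in\operatorname{conv}K_j'$ inductively, so that $v_j'$ lies on its primed defining lines. There is nothing to choose for a singleton.

Suppose $v_av_b$ is a defining line of $v_j$, and put $F=\Delta(v_a',v_b',\cdot)$. For $p\in K_j$, the number $F(p')$ is a convex combination of the numbers $\Delta(p_a',p_b',p')$ with $p_a\in K_a$ and $p_b\in K_b$. By (iii), it has the sign of $\Delta(v_a,v_b,p)$. In particular $v_a'\ne v_b'$.

With one defining line, $F$ takes both signs on $K_j'$, so it vanishes somewhere in the convex hull. With two, the corresponding affine map $(F_1,F_2)$ sends the four points of $K_j'$ into the four open quadrants. No closed half-plane bounded by a line through the origin contains all four images. So the origin is in their convex hull, which provides $v_j'$. The same signs show that $F_1$ and $F_2$ are not proportional, so the two primed lines are distinct.

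No three primed frame points are collinear. Let $\Psi$ be the projective map sending the frame of the first step to the primed frame. Then $[1]'=\Psi[1]$, and $[\xi]'$ lies on $\Psi(L)$.

The relation $\prec$ passes to convex hulls. So (ii) gives $v_i'\prec v_j'$ whenever $v_i$ is left of $v_j$. In particular, $[1]'$ and $[\xi]'$ lie in the open segment from $[0]'$ to $[\infty]'$. This segment is the image of one of the two arcs of $L\setminus\{[0],[\infty]\}$. It contains $\Psi[1]$, so it is the image of the positive arc. Hence $[\xi]'=\Psi[\xi']$ for some $\xi'>0$, and $z\mapsto\Psi[z]$ is increasing for $\prec$ on $(0,\infty)$.

Projective maps preserve joins and intersections. By induction along the list, $[z_i]'=\Psi[z_i(\xi')]$ for every $i$. If $z_i(\xi)<z_j(\xi)$, then $[z_i]'\prec[z_j]'$, and conclusion 1 follows.

**Sixth, we bound the discount.** Translate the primed diagram so that $o'$ is the origin. The primed points of (B.2) form a $\prec$-chain. Each of the six inner points is strictly right of $q_1'\ge o'$ and strictly above $q_4'\ge o'$. So all six lie in the open positive quadrant, where $x/y$ strictly increases along $\prec$.

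The point $q_2'$ shares a steep line with $o'$, so its ratio $x/y$ is at most $\gamma'$. The point $q_3'$ shares a shallow line with $o'$, so its ratio is at least $1/\gamma'$. The ratios $\phi_1,\dots,\phi_4$ of the collinear points $[0]',[z_I]',[z_J]',[\infty]'$ therefore satisfy
$$0<\phi_1<\phi_2<\gamma'<1/\gamma'<\phi_3<\phi_4.$$
These ratios are distinct, so the line through the four points misses $o'$. Both $\Psi$ and central projection from $o'$ preserve cross-ratios. Hence
$$\frac{z_I(\xi')}{z_J(\xi')}=\frac{\phi_2-\phi_1}{\phi_3-\phi_1}\cdot\frac{\phi_4-\phi_3}{\phi_4-\phi_2}<\frac{\phi_2}{\phi_3}<\gamma'^2.$$
This is conclusion 2. ∎

**Proof of Theorem 4.4.** *Lower bound.* Let $N=2^{2^m}$. A program of length $O(m)$ that ignores $\xi$ computes $z_I=N$ and $z_J=N+1$ by repeated squaring. Apply Lemma B.4 with $\xi=1$ and any $\gamma<1$ such that $\gamma^2>N/(N+1)$.

We obtain an expressible SOAP with $O(m)$ actions. Every discount $\gamma'$ at which it is expressible satisfies $\gamma'>\gamma'^2>N/(N+1)$. So its horizon is at least $N+1$. Take $m$ proportional to $k$, duplicate actions, and pad to $n$ states.

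*Upper bound.* Consider the following system in the variables $w$, $R$ and $H$:
$$w\ge0,\qquad H\ge2,\qquad H\Big(1-\sum_{s'}w(s,a,s')\Big)\ge1\ \text{ for all }s,a,$$
$$D_\pi\ge1\ \text{ for good }\pi,\qquad D_\pi\le-1\ \text{ for bad }\pi.$$
Each $D_\pi$ is linear in $R$. So by Lemma B.1 and rescaling of $R$, the system has a solution whenever the SOAP is expressible. Conversely, any solution shows that it is $(1-1/H)$-expressible.

For fixed $n$, there are $O(k)$ variables and $k^{O(1)}$ inequalities, with bounded degrees and coefficients. Fact 3 gives a solution with $H\le2^{2^{O(k)}}$. ∎

**Proof of Theorem 4.5.** Critical discounts are algebraic by Proposition 3.1. The values $0$ and $1$ occur by Proposition 4.1 and padding.

Let $\gamma_0\in(0,1)$ be algebraic. Take an integer polynomial $f$ with a simple root at $\gamma_0^2$. After changing its sign if necessary, there are positive integers $l,h,d$ with $l/d<\gamma_0^2<h/d$ such that $f(\xi)$ has the sign of $\xi-\gamma_0^2$ on $(l/d,h/d)$. Write $f=f^+-f^-$, where both parts have nonnegative integer coefficients and positive constant terms. Fix one program that computes $l$, $h$, $d\xi$, $f^+(\xi)$ and $f^-(\xi)$. Take $z_I=\xi$ and $z_J=1$.

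For each $\gamma\in(\gamma_0,1)$, choose $\xi$ with $\gamma_0^2<\xi<\min(h/d,\gamma^2)$. Let $\Pi_\gamma$ be the SOAP from Lemma B.4. If it is $\gamma'$-expressible, conclusion 1 gives $l<d\xi'<h$ and $f(\xi')>0$, so $\xi'>\gamma_0^2$. Conclusion 2 then gives $\gamma'>\gamma_0$. Therefore
$$\gamma_0\le\gamma^*(\Pi_\gamma)<\gamma.$$
The number of actions is bounded independently of $\gamma$, so only finitely many different SOAPs $\Pi_\gamma$ occur. Letting $\gamma$ decrease to $\gamma_0$ shows that one of them has critical discount exactly $\gamma_0$. ∎

**Proof of Corollary 4.6.** Write $\gamma=p/q$ with $p,q$ positive integers, and let $N=2^{2^m}$. Apply Lemma B.4 with $z_I=p^2N$ and $z_J=q^2(N+1)$. The resulting SOAP has $O(m)$ actions. It is $\gamma$-expressible, but not $\gamma'$-expressible for $\gamma'=\gamma N/(N+1)$.

Take any realization at $\gamma$, and lower its discount to $\gamma'$. Each value changes by at most
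$$\max|R|\sum_{t\ge0}(\gamma^t-\gamma'^t)\le\frac{\max|R|}{N(1-\gamma)^2}.$$
The new MDP does not realize the SOAP, so the original gap is at most twice this amount.

Now suppose all entries of $T$ and $R$ are ratios of $B$-bit integers. By Cramer's rule for $3\times3$ systems, each value is a ratio of $O(B)$-bit integers. The gap is then at least $2^{-O(B)}\max|R|$, so $B=\Omega(2^m)$. Taking $m$ proportional to $k$ gives both claims. ∎
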